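\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\calM}{{\mathcal M}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbH}{{\mathbb H}}
\newcommand{\fg}{{\mathfrak g}}
\newcommand{\fh}{{\mathfrak h}}
\newcommand{\fn}{{\mathfrak n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Independence of the pooled matrix and the roots
in the two-sample problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
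\maketitle

\begin{abstract}
\noindent
For independent Wishart matrices $W_1,W_2$ with a common scale, the sum
$W_1+W_2$ is independent of the roots of $\det(W_1-\lambda(W_1+W_2))=0$.
Kamiya and Takemura (2006) derived such properties from hierarchical orbital
decompositions. We study the converse. Known matrix versions of Lukacs'
theorem require the sum to be independent of an entire matrix quotient. We
require independence only from the roots, and assume no density, moment or
invariance. Under a nondegeneracy condition we obtain a necessary and
sufficient condition in every dimension. For two samples from one population,
independence holds exactly for Riesz distributions. For $2\times2$ matrices we
find all solutions. They form four families, one of them indexed by
holomorphic functions and another built from Fisher's $z$-transformation.
Applications are given to scatter matrices, to pairs with one Wishart
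component and to a decomposition under the symplectic group.
\end{abstract}

\section{Introduction}

In the two-sample problem of multivariate analysis one observes independent
positive definite $p\times p$ matrices $W_1,W_2$. A common scale is estimated
from $S=W_1+W_2$, and invariant tests are based on the diagonal matrix
$\Lambda$ of the ordered roots of $\det(W_1-\lambda S)=0$. Kamiya and Takemura
(2006) treated the representation
\begin{equation}\label{eq:dec}
(W_1,W_2)=\left(TC\Lambda C^tT^t,\ TC(I-\Lambda)C^tT^t\right),
\end{equation}
with $T$ lower triangular and $C$ orthogonal, as a hierarchical orbital
decomposition. They showed that its three parts are independent when the joint
density factors accordingly. Their construction gives many distributions, but
it does not in general keep the two samples independent of each other. We ask
which independent $W_1,W_2$ make $T$, or equivalently $S=TT^t$, independent of
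the maximal invariant $\Lambda$.

For $p=1$ the answer is the characterization of gamma distributions by Lukacs
(1955). Its matrix versions assume that $S$ is independent of a quotient
$U=w(S)^{-1}W_1(w(S)^t)^{-1}$, where $w(S)w(S)^t=S$. Olkin and Rubin (1962)
and Casalis and Letac (1996) obtained Wishart distributions when $U$ is also
orthogonally invariant; see Letac and Massam (1998) for regression versions.
Bobecka and Weso{\l}owski (2002), Hassairi, Lajmi and Zine (2008) and
Ko{\l}odziejek (2016) replaced invariance by regularity of the densities, and
obtained Wishart or Riesz distributions for the standard choices of $w$.
Every such quotient has eigenvalues $\Lambda$. Our independence hypothesis is
therefore weaker than each of these, and concerns $p$ statistics instead of
$p(p+1)/2$. To our knowledge it has not been treated for $p\ge2$.

The weaker hypothesis leads to a different kind of problem. The part $C$ is
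integrated out, so there is no pointwise multiplicative equation for the
densities, and the solutions no longer form a finite-dimensional family. We
prove three results, assuming only that $W_1$ is not concentrated on an
algebraic hypersurface.

First, $S$ and $\Lambda$ are independent if and only if the $W_i$ have
densities of the form $u_i(x)e^{-\tr\sigma x}$, where $u_1,u_2$ are positive
eigenfunctions of all invariant differential operators and satisfy a joint
mean value identity (Theorem \ref{th:general}).

Second, when the samples come from one population, the only solutions are
Riesz distributions with a common scale and a common triangular group
(Theorem \ref{th:common}). Thus the subgroup used by Kamiya and Takemura
(2006) is forced, up to conjugacy, by a hypothesis that mentions no subgroup.
For scatter matrices of random vectors $z$, the population must be normal with
a weight $|b^tz|^\beta$, up to the sign of $z$ (Corollary \ref{co:scatter}).

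Third, for $p=2$ we list all solutions, with no relation assumed between the
two laws (Theorem \ref{th:two}). For $p\ge3$ and unrelated laws we have the
criterion of Theorem \ref{th:general} and several families of examples, but we
do not obtain an explicit list.

Section 2 collects facts about the decomposition \eqref{eq:dec} and about mean
value functions. Section 3 proves the three theorems. Section 4 applies them
to scatter matrices (Section 4.1), to pairs with one Wishart component
(Section 4.2) and to the symplectic group (Section 4.3).

\section{Two-sample decomposition and mean value functions}

This section fixes the notation and recalls the known results that we use.
Throughout, $p\ge2$.

\subsection{Two-sample decomposition}

Let $\Omega$ be the cone of positive definite $p\times p$ matrices, and put
$\ip xy=\tr xy$. The group $GL(p)$ acts on $\Omega$ by $g\cdot x=gxg^t$. Let
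$\calK=O(p)$, with invariant probability measure $dk$, and let $LT(p)$ be the
group of lower triangular matrices with positive diagonal. The measure
$d^*x=(\det x)^{-(p+1)/2}dx$ is invariant, and densities on $\Omega$ are taken
with respect to it. The Riemannian metric $\tr(x^{-1}dx)^2$ is also invariant.
We write $(\cdot,\cdot)$, $\nabla$ and $\Delta$ for the Riemannian inner
product, covariant derivative and Laplacian, and $f',f''$ for Euclidean
derivatives.

Put $S=x_1+x_2=TT^t$ and $U=T^{-1}\cdot x_1$, with $T\in LT(p)$. Then
\begin{equation}\label{eq:jac}
d^*x_1\,d^*x_2=d^*S\ \{\det U\det(I-U)\}^{-(p+1)/2}dU,
\end{equation}
and the measure in $U$ is $\calK$-invariant. Independence of $S$ and $\Lambda$
is unaffected by exchanging $W_1$ and $W_2$, or by applying one $g\in GL(p)$
to both.

For $s\in\bbR^p$ define the power function
$\chi_s(TT^t)=\prod_jt_{jj}^{2s_j}$. It satisfies
$\chi_s(T\cdot x)=\chi_s(T\cdot I)\chi_s(x)$ for $T\in LT(p)$. Densities
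proportional to $\chi_s(x)e^{-\ip\sigma x}$, $\sigma\in\Omega$, define the
Riesz distributions (Hassairi and Lajmi (2001)). They are Wishart when
$s_1=\dots=s_p$.

\begin{definition}
Independent $W_1,W_2$ form a Riesz pair if their densities are proportional to
$\chi_{s^{(i)}}(g\cdot x)e^{-\ip\sigma x}$, $i=1,2$, with the same
$g\in GL(p)$ and $\sigma\in\Omega$.
\end{definition}

When $g=I$, \eqref{eq:jac} shows that $T$ is independent of $U$. Hence $S$ and
$\Lambda$ are independent for every Riesz pair.

\subsection{Mean value functions}

\begin{definition}
Let $\calM$ be the set of positive continuous functions $u$ on $\Omega$ such
that, for some function $\varphi$,
\begin{equation}\label{eq:mv}
\int_\calK u(gk\cdot x)\,dk=u(g\cdot I)\varphi(x),
\qquad g\in GL(p),\ x\in\Omega.
\end{equation}
\end{definition}

The members of $\calM$ are exactly the positive joint eigenfunctions of the
invariant differential operators (Helgason (1984), Chapter IV, Proposition
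2.4). In particular they are eigenfunctions of $\Delta$ and are real analytic.
Taking $x$ scalar in \eqref{eq:mv} shows that they are homogeneous. By
Harnack's inequality $|\nabla\log u|$ is bounded, so
$(\det x)^au(x)e^{-\ip\sigma x}$ is integrable for large $a$.

Since $GL(p)=LT(p)\calK$, the set $\calM$ contains $\chi_s$, and also
\begin{equation}\label{eq:mix}
u(x)=\int_\calK\chi_s(k\cdot x)\,\nu(dk)
\end{equation}
for every finite positive measure $\nu\ne0$. Conversely, every member of
$\calM$ has the form \eqref{eq:mix} (Furstenberg (1965), Karpelevich (1965)).
We use this converse only to interpret our results: a density
$u(x)e^{-\ip\sigma x}$ with $u\in\calM$ is a mixture of Riesz densities over
the choice of an orthonormal frame.

\section{Independence of the sum and the roots}

In this section we first find the general form of the solutions. We then solve
the resulting equation for a common population and for $p=2$. The following
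assumption is in force throughout.

\begin{assumption}\label{as}
$W_1$ and $W_2$ are independent and take values in $\Omega$. No nonzero
polynomial on the space of symmetric matrices vanishes at $W_1$ almost surely.
\end{assumption}

Some condition of this kind is needed. If $W_2=I$ and $W_1$ is any random
matrix with fixed eigenvalues, then $\Lambda$ is constant.

\subsection{General form of the distributions}

As in the classical proofs of Lukacs-type theorems, we use Laplace transforms.
In addition we weight by a power of the determinant and let the power tend to
infinity. Put $W_0=S$ and
\[
L_i(\theta;s)=E\left[(\det W_i)^se^{-\ip\theta{W_i}}\right],
\qquad \theta\in\Omega,\ s\ge0,\ i=0,1,2.
\]
Let $P_{\theta,s}$ denote the law of $W_i$ reweighted by
$(\det x)^se^{-\ip\theta x}/L_i(\theta;s)$, and $E_{\theta,s}$ its
expectation. It has moments of all orders.

\begin{lm}\label{lm:tilt}
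Suppose that $S$ and $\Lambda$ are independent. There is a smooth convex
function $\rho$ on $\Omega$, with $q=-\rho'$ nonnegative definite, such that
for $i=1,2$ and $s\ge0$:
\begin{enumerate}
\item[\rm(i)] $L_i(\theta;s)=c_i(s)e^{s\rho(\theta)}L_i(\theta;0)$ for some
constant $c_i(s)$;
\item[\rm(ii)] the law of the eigenvalues of $W_i^{-1}q(\theta)$ under
$P_{\theta,s}$ does not depend on $\theta$.
\end{enumerate}
\end{lm}

\begin{proof}
The weight $(\det W_1)^s(\det W_2)^te^{-\ip\theta S}$ equals
$(\det S)^{s+t}e^{-\ip\theta S}$ times a function of $\Lambda$ not involving
$\theta$. Hence
\[
L_1(\theta;s)L_2(\theta;t)=c(s,t)L_0(\theta;s+t),
\]
and the law of $\Lambda$ under $P_{\theta,s}\otimes P_{\theta,t}$ does not
depend on $\theta$. Divide this identity by its case $s=t=0$. Setting $t=0$ or
$s=0$, we see that the three functions $L_i(\theta;s)/L_i(\theta;0)$ are
proportional to one function $R_s(\theta)$ with $R_s(I)=1$. The identity then
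reads $R_sR_t=R_{s+t}$. By continuity $R_s=e^{s\rho}$, which is (i).

Under $P_{\theta,t}$, the mean and covariance operator of $W_i$ are those for
$t=0$ plus $tq(\theta)$ and $t\rho''(\theta)$, respectively. Letting
$t\to\infty$ gives $q\ge0$, $\rho''\ge0$, and $W_i/t\to q(\theta)$ in
probability. The eigenvalues of $W_1^{-1}W_2/t$ are functions of $\Lambda$, so
(ii) for $i=1$ follows in the limit. The case $i=2$ is symmetric.
\end{proof}

\begin{lm}\label{lm:q}
In Lemma \ref{lm:tilt}, $q(\theta)=(\theta+\sigma)^{-1}$ for some
$\sigma\in\Omega$.
\end{lm}

\begin{proof}
We first show that $q$ is invertible. By (ii) its rank $r$ is constant.
Suppose $r<p$. Fix $\theta$, and let the columns of $B$ be an orthonormal
basis of $\ker q(\theta)$. Let $e_r$ be the $r$th elementary symmetric function
of the eigenvalues. Computing the coefficient of $z^r$ in $\det(x+zq)$ in two
ways gives
\[
(\det x)\,e_r(x^{-1}q)=e_r(q)\det(B^txB).
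\]
By (i) and (ii) with $s=1$, therefore,
\begin{equation}\label{eq:minor}
e_r(q(\theta))\,E_{\theta,0}\det(B^tW_1B)=\text{const}\cdot e^{\rho(\theta)}.
\end{equation}
Let $h=B\eta B^t$ with $\eta$ positive definite. We have
$\rho(\theta+h)\le\rho(\theta)$ because $q\ge0$, and
$\rho(\theta+h)\ge\rho(\theta)-\ip{q(\theta)}h=\rho(\theta)$ by convexity. So
the tangent plane of $\rho$ at $\theta$ also touches at $\theta+h$, and both
$\rho$ and $q$ agree at these two points. By \eqref{eq:minor},
$E_{\theta+h,0}\det(B^tW_1B)$ does not depend on $\eta$. By uniqueness of
Laplace transforms, $\det(B^tW_1B)$ is almost surely constant. This contradicts
Assumption \ref{as}.

Put $\kappa(\theta)=q(\theta)^{-1}$ and $m(\theta)=E_{\theta,0}W_1$. The
differential of $\kappa$ is the operator $J:h\mapsto\kappa(\rho''h)\kappa$. As
a product of a positive definite and a nonnegative definite operator, it is
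diagonalizable with nonnegative eigenvalues. By (ii), none of
\[
a:=E_{\theta,0}\tr(\kappa W_1)=\ip\kappa m,\qquad
E_{\theta,0}\det(\kappa W_1),\qquad E_{\theta,s}\tr\{(\kappa W_1)^2\}
\]
depends on $\theta$. The third is a polynomial in $s$ whose linear coefficient
is $2a+\tr J$, so $\tr J$ is constant. The second gives
$\rho=\log\det q+\text{const}$. Differentiating this, we get $\rho''\kappa=q$,
that is, $J\kappa=\kappa$. Thus $\kappa$ is multiplied by $e^t$ along its own
integral curves, which are consequently straight lines. So
\[
\kappa(\theta_\epsilon)=(1+\epsilon)\kappa(\theta),\qquad
\theta_\epsilon:=\theta+\epsilon\kappa(\theta),\quad\epsilon\ge0.
\]
Differentiation in $\theta$ gives
$J(\theta_\epsilon)(1+\epsilon J(\theta))=(1+\epsilon)J(\theta)$. Hence the sum
of $(1+\epsilon)j/(1+\epsilon j)$ over the eigenvalues $j$ of $J(\theta)$ is
constant in $\epsilon$. An eigenvalue other than $0$ or $1$ would give this
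rational function a pole. Therefore $J$ is a projection of constant rank.

Next, $\ip{\kappa(\theta)}{m(\theta_\epsilon)}=a/(1+\epsilon)$. This shows that
$m(\theta_\epsilon)\to0$ as $\epsilon\to\infty$, and that
\[
\log L_1(\theta_\epsilon;0)=\log L_1(\theta;0)-a\log(1+\epsilon).
\]
Differentiate in $\theta$ in a direction $h\in\ker J(\theta)$. We get
$\ip{m(\theta_\epsilon)}h=\ip{m(\theta)}h$, so that $\ip{m(\theta)}h=0$.

Suppose that $J$ is not the identity. By the constant rank theorem the level
sets of $q$ have positive dimension. They are convex, because $-q$ is the
gradient of a convex function. So $q$ is constant on a segment with some
direction $h\ne0$. Along this segment $Jh=0$, and hence $\ip mh=0$. One more
differentiation shows that $\ip h{W_1}$ has variance zero, contrary to
Assumption \ref{as}.

Thus $\kappa(\theta)=\theta+\sigma$, and $\sigma\ge0$ because $\kappa$ is
positive definite on $\Omega$. Finally, the law of
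$\det(\theta+\sigma)\det W_1$ under $P_{\theta,0}$ is a fixed law on
$(0,\infty)$. Letting $\theta\to0$ gives $\det\sigma>0$.
\end{proof}

\begin{theorem}\label{th:general}
$S$ and $\Lambda$ are independent if and only if there are $\sigma\in\Omega$
and $u_1,u_2\in\calM$ such that $W_i$ has density $u_i(x)e^{-\ip\sigma x}$ and,
for some function $\psi$,
\begin{equation}\label{eq:joint}
\int_\calK u_1(gk\cdot D)\,u_2(gk\cdot(I-D))\,dk
=u_1(g\cdot I)\,u_2(g\cdot I)\,\psi(D)
\end{equation}
for all $g\in GL(p)$ and all diagonal $D$ with entries in $(0,1)$. In that case
\begin{gather}
Ee^{-\ip\theta{W_i}}=u_i((\theta+\sigma)^{-1})/u_i(\sigma^{-1}),
\qquad\theta\in\Omega,\label{eq:lap}\\
(\nabla\log u_1,\nabla\log u_2)\ \text{ is constant on }\Omega.\label{eq:grad}
\end{gather}
\end{theorem}

\begin{proof}
Suppose that $S$ and $\Lambda$ are independent. Fix $i$, and put
$\mu(dx)=e^{\ip\sigma x}P(W_i\in dx)$ and
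$M(\kappa)=\int e^{-\ip\kappa x}\mu(dx)$ for $\kappa\in\sigma+\Omega$. Let $f$
be continuous, $\calK$-invariant and compactly supported in $\Omega$. The two
lemmas, applied to the function $f(x)e^{\tr x}$ of the eigenvalues, give
\begin{equation}\label{eq:conv}
\int f(\kappa^{1/2}\cdot x)\,\mu(dx)=C(f)M(\kappa),
\qquad\kappa\in\sigma+\Omega.
\end{equation}
Fix $\tau>0$ and set $\kappa=\tau y^{-1}$, where $y$ ranges over
$O_\tau=\{y:\tau y^{-1}\in\sigma+\Omega\}$. Let $f\ge0$ have integral one and
support shrinking to $\tau I$. The left side of \eqref{eq:conv}, multiplied by
$d^*y$, converges vaguely to $\mu$ on $O_\tau$. Hence $\mu$ has density
$C_\tau M(\tau y^{-1})$ there, for some $C_\tau\ge0$. The sets $O_\tau$
increase to $\Omega$, so $C_\tau>0$ for large $\tau$. Thus $\mu$ has a positive
analytic density $u_i$ on $\Omega$. The case $\tau=1$ gives \eqref{eq:lap}.

Now \eqref{eq:conv} says that $u_i(y)^{-1}\int f(x)u_i(y^{1/2}\cdot x)\,d^*x$
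is constant for $y\in O_1$. Since $f$ is arbitrary, the same holds for
$u_i(y)^{-1}\int_\calK u_i(y^{1/2}k\cdot x)\,dk$, for each $x$. By analyticity
it holds on all of $\Omega$. Hence $u_i\in\calM$.

Consider now any densities $u_i(x)e^{-\ip\sigma x}$ with $u_i\in\calM$. The
left side of \eqref{eq:joint} is a positive continuous function
$F(g\cdot I,D)$. By \eqref{eq:jac}, $(S,\Lambda)$ has density
$e^{-\ip\sigma S}F(S,\Lambda)$ with respect to a product measure of full
support. So independence holds if and only if $F$ factors. By homogeneity,
$F(S,I/2)$ is proportional to $u_1(S)u_2(S)$. Hence $F$ factors if and only if
\eqref{eq:joint} holds.

It remains to prove \eqref{eq:grad}. Put $f_i(x)=u_i(g\cdot x)/u_i(g\cdot I)$,
and let $Z\ne0$ be diagonal with trace zero. By \eqref{eq:joint} and
homogeneity, $\int f_1(I+\epsilon k\cdot Z)f_2(I-\epsilon k\cdot Z)\,dk$ does
not depend on $g$. In its coefficient of $\epsilon^2$, the two terms with
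second derivatives do not depend on $g$, by \eqref{eq:mv}. So neither does
\[
\int_\calK\ip{f_1'(I)}{k\cdot Z}\ip{f_2'(I)}{k\cdot Z}\,dk.
\]
The group $\calK$ acts irreducibly on traceless symmetric matrices. This
integral is therefore a fixed positive multiple of the inner product of the
traceless parts of $f_1'(I)$ and $f_2'(I)$. Their traces are the degrees of
homogeneity. Hence $\ip{f_1'(I)}{f_2'(I)}$ does not depend on $g$, which is
\eqref{eq:grad}.
\end{proof}

\subsection{Samples from a common population}

We need a differential characterization of power functions. Their level sets
correspond to one of the two types of homogeneous foliations in Berndt and
Tamaru (2003), but we cannot assume homogeneity. The proof starts with the
standard Riccati comparison for Jacobi fields and then constructs the
triangular group.

\begin{lm}\label{lm:rigid}
Let $\alpha$ be a smooth function on $\Omega$ with $|\nabla\alpha|$ and
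$\Delta\alpha$ constant. Then $e^{\alpha(x)}=c\,\chi_s(g\cdot x)$ for some
$c>0$, $s\in\bbR^p$ and $g\in GL(p)$.
\end{lm}

\begin{proof}
Let $\fg$ be the Lie algebra of all $p\times p$ matrices. Put
$N(x)=x\alpha'(x)\in\fg$, and let $\fn=\fn(x)$ be the image of $dN$ at $x$.
Replacing $\alpha(x)$ by $\alpha(g\cdot x)$ replaces $N(x)$ by
$g^{-1}N(g\cdot x)g$. So pointwise statements can be checked at $x=I$, where
$N$ is symmetric. Let $\fg_\delta$ be the eigenspace of $\ad N$ with eigenvalue
$\delta$, and let $\fg_*=\bigoplus_{\delta\ne0}\fg_\delta=[N,\fg]$.

\medskip\noindent
{\it Step 1: $\fn$ is $\ad N$-invariant, and is its own orthogonal complement
in $\fg_*$ for the form $\tr XY$.}
Let $H$ be the Riemannian Hessian of $\alpha$ at $I$. Let $R\ge0$ be the square
root of $(\frac12\ad N)^2$ on symmetric matrices. The gradient lines of
$\alpha$ are complete geodesics. Along the one through $I$, the Jacobi equation
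in a parallel frame is $Y''=R^2Y$. The differential of the gradient flow is
thus
\[
R^{-1}\sinh(tR)\,\{R\coth(tR)+H\},
\]
with the limiting values on $\ker R$, and it is invertible for all $t$. The
factor in braces is positive definite for small $t>0$, and so for all $t>0$.
Hence $R+H\ge0$. Negative $t$ gives $R-H\ge0$.

The Riccati equation $\dot H+H^2=R^2$ and the constancy of $\tr H$ give
$\tr\{(R-H)(R+H)\}=0$. It follows that $(R-H)(R+H)=0$. Taking symmetric and
skew parts, we get $H^2=R^2$ and $HR=RH$.

The geodesics through $I$ are $e^{th}$, so
$Hh=\alpha''h+\frac12(Nh+hN)$. Therefore
\[
dN(h)=Hh-\tfrac12[N,h].
\]
The first term is symmetric and the second is skew. So $\ker dN=\ker R$, which
gives $\dim\fn=\frac12\dim\fg_*$, and $\tr\{dN(h)^2\}=|Hh|^2-|Rh|^2=0$. If
$Hh=\gamma h$, then $[N,dN(h)]=-2\gamma\,dN(h)$. This proves Step 1.

\medskip\noindent
{\it Step 2: the Lie algebra generated by $\fn$ is triangular.}
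Since $\fn\subset[N,\fg]$, the eigenvalues of $N$ are constant. So $dN$ has
constant rank. Locally its image is the tangent bundle of a submanifold of
$\fg$, and $\fn$ is the sum of the smooth subbundles
$\fn_\delta=\fn\cap\fg_\delta$. Let $D$ be ordinary differentiation along this
submanifold. Put $\omega=(\ad N|_\fn)^{-1}$ and
\[
\tilde D_XY=D_XY+[\omega X,Y].
\]
This connection on the trivial bundle with fibre $\fg$ preserves the trace
form, and $\tilde DN=0$.

Let $X,Y$ be sections of $\fn_\delta,\fn_\epsilon$. Differentiating
$[N,Y]=\epsilon Y$ along $X$ shows that $\tilde D_XY\in\fg_\epsilon$. The
bracket of two tangent vector fields is tangent, so
\begin{equation}\label{eq:torsion}
D_XY-D_YX=\tilde D_XY-\tilde D_YX-(\delta^{-1}+\epsilon^{-1})[X,Y]\in\fn.
\end{equation}
The three terms lie in $\fg_\epsilon$, $\fg_\delta$ and
$\fg_{\delta+\epsilon}$. Hence $[X,Y]\in\fn$ if $\delta+\epsilon\ne0$, and
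$\tilde D_XY\in\fn$ if $\delta\ne\epsilon$. If $\delta=\epsilon$, then for
every section $Z$ of $\fn_{-\delta}$ we have
$\tr\{(\tilde D_XY)Z\}=-\tr(Y\tilde D_XZ)=0$. By Step 1, $\tilde D_XY\in\fn$ in
this case too. Thus $\fn$ is parallel, and the curvature of $\tilde D$
preserves it. For $\epsilon=-\delta$, \eqref{eq:torsion} shows that the
curvature on $(X,Y)$ is the adjoint action of
\[
D_X(\omega Y)-D_Y(\omega X)-\omega(D_XY-D_YX)+[\omega X,\omega Y]
=\delta^{-2}[X,Y].
\]
So $\fh_0=\sum_\delta[\fn_\delta,\fn_{-\delta}]\subset\fg_0$ normalizes each
$\fn_\delta$, and $\fh=\fh_0+\fn$ is a Lie algebra.

The trace form vanishes on $\fh$. Indeed, $\fn$ is orthogonal to $\fn$ and to
$\fg_0$, and $\tr([X,Y]Z)=\tr(X[Y,Z])=0$ for $X,Y\in\fn$ and $Z\in\fh_0$. By
Cartan's criterion $\fh$ is solvable, and hence so is $\bbR N+\fh$. The derived
algebra of the latter contains $\fh$, so $\fh$ consists of nilpotent matrices
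by Lie's theorem. By Engel's theorem the subspaces $V_0=0$,
$V_j=\{v:\fh v\subset V_{j-1}\}$ exhaust $\bbR^p$. They are invariant under
$N$, which is diagonalizable over $\bbR$. After a transformation by $GL(p)$ we
may therefore assume that, at one point $x_0$, $N$ is lower triangular and
$\fn$ is strictly lower triangular.

\medskip\noindent
{\it Step 3: the same basis works at every point.}
Along a smooth curve starting at $x_0$, solve $\dot g=-(\omega\dot N)g$ with
$g(0)=I$. Conjugation by $g(t)$ is parallel transport for $\tilde D$. It
therefore takes $N(0)$ to $N(t)$ and $\fn(0)$ to $\fn(t)$. It follows that
$g^{-1}\dot g\in\fn(0)$, so $g(t)$ is unit lower triangular. Hence $N(x)$ is
lower triangular for all $x$, with a constant diagonal $s$. For lower
triangular $Z$,
\[
\frac d{dt}\alpha(e^{tZ}\cdot x)=2\tr\{ZN(e^{tZ}\cdot x)\}=2\sum_js_jZ_{jj}.
\]
Integration gives $\alpha=\alpha(I)+\log\chi_s$.
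\end{proof}

\begin{theorem}\label{th:common}
Suppose that $W_1$ and $W_2$ are sums of $n_1$ and $n_2$ independent copies of
one random nonnegative definite matrix. (The case $n_1=n_2=1$ is that of
identically distributed $W_1,W_2$.) Then $S$ and $\Lambda$ are independent if
and only if $W_1,W_2$ form a Riesz pair.
\end{theorem}

\begin{proof}
Sufficiency was noted in Section 2.1. Conversely, by \eqref{eq:lap} and
analyticity, $u_1^{n_2}$ is proportional to $u_2^{n_1}$. Put $\alpha=\log u_1$.
Then $|\nabla\alpha|$ is constant by \eqref{eq:grad}, and hence so is
$\Delta\alpha=\Delta u_1/u_1-|\nabla\alpha|^2$. Now apply Lemma
\ref{lm:rigid}.
\end{proof}

Thus, for a common population and in a suitable basis, independence of $T$ and
$\Lambda$ in \eqref{eq:dec} implies independence of $T$ and $C\Lambda C^t$.

\subsection{The bivariate case}

Let $p=2$. Let $\bbH=\{\zeta=\xi+i\eta:\eta>0\}$ carry the metric
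$|d\zeta|^2/\eta^2$, and put
\[
\zeta(x)=(x_{12}+i\sqrt{\det x})/x_{11}.
\]
The metric of $\Omega$ is $\frac12(d\log\det x)^2+2|d\zeta|^2/\eta^2$, and
$GL(2)$ induces all isometries of $\bbH$. So \eqref{eq:grad} becomes a
condition on two eigenfunctions on $\bbH$, which we now solve.

We shall use Herglotz's theorem that every positive harmonic function $w$ on
$\bbH$ is a mixture of images of $\eta$ under isometries. It implies
\begin{equation}\label{eq:herg}
|\nabla w|\le w,\qquad\Hess w\ge-w\,{\rm Id}.
\end{equation}

\begin{prop}\label{pr:H}
Let $u,v$ be positive nonconstant functions on $\bbH$ such that
\begin{equation}\label{eq:sys}
\Delta u=\lambda u,\qquad\Delta v=\mu v,\qquad(\nabla\log u,\nabla\log v)=c
\end{equation}
for constants $\lambda,\mu,c$. After an isometry and multiplication of $u$ and
$v$ by positive constants, one of the following holds:
\begin{enumerate}
\item[\rm(a)] $u=\eta^s$ and $v=\eta^t$;
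\item[\rm(b)] $u+iv$ is holomorphic;
\item[\rm(c)] $u=\eta^{1/2}e^{sr}$ and $v=\eta^{1/2}e^{-sr}$, where
$\sinh r=\xi/\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\calF$ be the set of all positive solutions of \eqref{eq:sys} with the
given constants, modulo positive factors. It is invariant under isometries. By
Harnack's inequality and elliptic estimates it is compact for local smooth
convergence. Hence the derivatives of $\log u$ and $\log v$ of each positive
order are uniformly bounded. Moreover, the invariant quantities considered
below attain their extrema on $\calF\times\bbH$.

\medskip\noindent
{\it Step 1: basic identities.}
Put $A=\nabla\log u$, $B=\nabla\log v$, $a=|A|^2$, $b=|B|^2$, $H=\nabla A$ and
$\tilde H=\nabla B$. The traces of $H$ and $\tilde H$ are $h=\lambda-a$ and
$\tilde h=\mu-b$, and $\nabla a=2HA$. Bochner's formula gives
\begin{equation}\label{eq:boch}
\tfrac12\Delta a=|H|^2-(A,\nabla a)-a.
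\end{equation}
At a critical point of $a$ with $a>0$, the right side is $(\lambda-a)^2-a$.
Taking the gradient and the Laplacian of $(A,B)=c$ gives
\begin{equation}\label{eq:two}
HB+\tilde HA=0,\qquad\tr H\tilde H=c+(HA,B)+(\tilde HA,B).
\end{equation}
Define
\begin{gather*}
Q(a)=\mu a^2-(c^2-c+\lambda\mu)a+\lambda c^2,\qquad
\ell(a)=c(\lambda+2c)-(\mu+2c)a,\\
V=\ell(a)A+(2c-\lambda)(aB-cA).
\end{gather*}
Where $a>0$, take an orthonormal frame with $A=(\sqrt a,0)$ and
$B=(c/\sqrt a,B_2)$. The first equation in \eqref{eq:two} and the trace
$\tilde h$ determine $\tilde H$. With $H_{22}=h-H_{11}$, the second equation
becomes
\[
\ell(a)H_{11}+(2c-\lambda)\sqrt a\,B_2H_{12}=2c(H_{11}^2+H_{12}^2)+Q(a).
\]
Multiplying by $2a$, we obtain
\begin{equation}\label{eq:key}
(\nabla a,V)=c|\nabla a|^2+2aQ(a).
\end{equation}
This also holds where $a=0$. There is a symmetric identity for $b$.

\medskip\noindent
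{\it Step 2: the case $c=0$.}
If $\lambda=\mu=0$, then $\partial_\zeta u/\partial_\zeta v$ is meromorphic and
purely imaginary. It is therefore constant, and (b) follows.

Otherwise, say $\mu\ne0$. Along the flow of the bounded vector field
$\mu A+\lambda B$, \eqref{eq:key} and its counterpart read
\[
\dot a=2\mu a(\lambda-a),\qquad\dot b=2\lambda b(\mu-b).
\]
Since $a$ is bounded for all real times and is not identically zero, we must
have $\lambda>0$ and $a\le\lambda$. In the same way $\mu>0$ and $b\le\mu$. Take
a closed disc on which $a,b>0$. Along its forward trajectories, $\lambda-a$ and
$\mu-b$ are uniformly $O(e^{-2\lambda\mu t})$.

A nonnegative function $f$ on $\bbH$ with bounded Hessian satisfies
$|\nabla f|^2\le Cf$. Apply this to $\lambda-a$. Since $2HA=\nabla a$ and
$\tr H=\lambda-a$, we get $H=O(e^{-\lambda\mu t})$ along these trajectories,
and likewise for $\tilde H$. The covariant derivative of the vector field is
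thus integrable in time. So the differentials of the flow and their inverses
stay bounded, and the images of our disc contain discs of a fixed radius. On
these discs $a\to\lambda$ uniformly, whereas $\Delta a\to-2\lambda$ uniformly
by \eqref{eq:boch}. This contradicts Green's formula.

\medskip\noindent
{\it Step 3: extremal points when $c\ne0$.}
Now $ab\ge c^2>0$. If $a$ is constant, Lemma \ref{lm:rigid} applied to
$\log u(\zeta(x))$ lets us take $u=\eta^s$. Then $v=\eta^{c/s}f(\xi)$, and
$\Delta v=\mu v$ forces $f''=0$. Since $f>0$, we have (a). The same holds if
$b$ is constant.

So assume that the extrema on $\calF\times\bbH$ satisfy $0<a_-<a_+$ and
$0<b_-<b_+$. By \eqref{eq:key}, $Q(a_\pm)=0$. The polynomial $Q$ is not zero,
for otherwise $\lambda=\mu=0$ and $c=1$, and \eqref{eq:herg} forces $a=b=1$.
Hence $a_-a_+=\lambda c^2/\mu$. The corresponding polynomial for $b$ is
$b^2c^{-2}Q(c^2/b)$, so $b_\pm=c^2/a_\mp$. As $ab\ge c^2$, the equality $a=a_-$
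implies $b=b_+$, and $b=b_-$ implies $a=a_+$. Choose one point of
$\calF\times\bbH$ of each kind, and call these the two {\it corners}.

At a corner, $\nabla a=\nabla b=0$, and $A=xe$, $B=ye$ for a unit vector $e$
and real numbers $x,y$. Thus $H=h\Pi$ and $\tilde H=\tilde h\Pi$, where $\Pi$
is the projection on $e^\perp$. By \eqref{eq:two}, $h\tilde h=c$. With $k=h/x$
we have
\begin{equation}\label{eq:corner}
\lambda=x^2+kx,\qquad\mu=y^2+y/k,\qquad c=xy.
\end{equation}
We claim that each corner has one of the following types:
\begin{enumerate}
\item[(I)] $k^2=1$;
\item[(II)] $x=y$;
\item[(III)] $k^2\ne1$, and $(x,y)$ is $(3k,\,2k+1/k)$ or $(k+2/k,\,3/k)$.
\end{enumerate}
Exchanging $u$ and $v$ sends $(x,y,k)$ to $(y,x,1/k)$ and preserves each type.
So it suffices to treat the corner with $a=a_-$.

Suppose that $d:=k-1/k\ne0$, and put $M=\Hess a$. By \eqref{eq:boch},
$\tr M=2x^2kd\ne0$. At the corner $\nabla V=\nu\Pi$, where
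$\nu=\ell(a)h+(2c-\lambda)(a\tilde h-ch)$. The Hessian of \eqref{eq:key} there
is
\begin{equation}\label{eq:hess}
\nabla_VM+\nu(M\Pi+\Pi M)=2cM^2+2aQ'(a)M.
\end{equation}
Substitution of \eqref{eq:corner} gives
\begin{gather*}
\ell(a)=cx(y-x+d),\qquad Q'(a)=c(x/k-ky),\\
\nu-aQ'(a)=2cx^2\{kd+(y-x)/k\}.
\end{gather*}

Suppose first that $\ell(a_-)\ne0$. We have $|\nabla a|^2\le C(a-a_-)$, so
\eqref{eq:key} gives $|(\nabla a,V)|\le C'(a-a_-)$. By Gronwall's inequality,
$a=a_-$ on the trajectory of $V$ through the corner. On this curve
$V=\ell(a_-)A$ and $\nabla_AA=0$. Also $MA=0$, and $\tr M$ is constant. Hence
$M=2x^2kd\,\Pi$ and $\nabla_VM=0$. Now \eqref{eq:hess} gives
$\nu-aQ'(a)=2cx^2kd$, that is, $x=y$.

Suppose next that $\ell(a_-)=0$. Then $V=0$, and $x=z+k$, $y=z+1/k$ for some
$z$. In an eigenbasis of $M$, the off-diagonal entry of \eqref{eq:hess} is
$\nu\Pi_{12}\tr M=0$. So $\nu\Pi$ is diagonal, with entries $0$ and $\nu$. The
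diagonal entries of \eqref{eq:hess} show that one eigenvalue of $M$ is $0$ or
$x^2zd$, and the other is $0$ or $2x^2d^2$. Their sum is $2x^2kd$, so
$2k\in\{0,\,2d,\,z,\,z+2d\}$. The first two values are impossible, and the last
two give (III). This proves the claim.

\medskip\noindent
{\it Step 4: comparison of the two corners gives $\lambda=\mu=-c$.}
If one corner has parameters $(x,y,k)$, the value of $a$ at the other is
$a^*=\lambda c^2/(\mu x^2)\ne x^2$.

Suppose that one corner has type (III). By symmetry let $(x,y)=(3k,2k+1/k)$.
Then
\begin{gather*}
\lambda=12k^2,\qquad c=3(2k^2+1),\qquad\mu=2(2k^2+1)(k^2+1)/k^2,\\
a^*=6k^2(2k^2+1)/(k^2+1).
\end{gather*}
The other corner is not of type (III), since $\ell$ vanishes at such corners
and has slope $-(\mu+2c)\ne0$. It is not of type (II), since $a^*=c$ would give
$k^2=1$. So it has type (I), which means $(\lambda-a^*)^2=a^*$. This gives
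$2k^4-3k^2+1=0$. Hence $k^2=1/2$, $(\lambda,\mu,c)=(6,12,6)$ and $a_-=4$.

To exclude this case consider the area $A\wedge B$, whose square is $ab-c^2$.
Its gradient, rotated by a right angle, is $hB-\tilde hA-2HB$. At the corner of
type (III) this equals $cd\,e\ne0$. So $ab-c^2$ has a positive maximum on
$\calF\times\bbH$. At a maximum point,
\[
2HB=hB-\tilde hA=-2\tilde HA,\qquad bHA+a\tilde HB=0.
\]
Both terms on the right of the algebraic identity
\[
(h\tilde h-\tr H\tilde H)\,A\wedge B=HA\wedge\tilde HB+\tilde HA\wedge HB
\]
then vanish, so $\tr H\tilde H=h\tilde h$. Now \eqref{eq:two} becomes
$2h\tilde h=2c+h(c-b)+\tilde h(c-a)$, that is,
\[
(c-\mu)a+(c-\lambda)b=c(\lambda+\mu+2)-2\lambda\mu.
\]
With our constants this says $a=4=a_-$. But then $ab=c^2$, a contradiction. So
type (III) does not occur.

At a corner of type (II) we have $a=c$, so at least one corner has type (I).
Reversing $e$ if necessary, take $k=-1$ there. Then $\lambda=x(x-1)$,
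$\mu=y(y-1)$ and $a^*=c(x-1)/(y-1)$. If the other corner had type (II), then
$a^*=c$ would give $x=y$ and $a^*=x^2$, which is false. So it has type (I), and
its parameters must be $(1-x,1-y,-1)$. Hence $c=xy=(1-x)(1-y)$. This gives
$x+y=1$ and $\lambda=\mu=-c$.

\medskip\noindent
{\it Step 5: the case $\lambda=\mu=-c\ne0$.}
Now $w=uv$ is harmonic, and $n:=|A+B|^2\le1$ by \eqref{eq:herg}. Suppose that
$n=0$ at some point of $\calF\times\bbH$. There $B=-A\ne0$ and $h=\tilde h=0$.
By \eqref{eq:two}, the traceless symmetric operator $H-\tilde H$ annihilates
$A$, so $H=\tilde H$. The second equation in \eqref{eq:two} becomes
$(2HA,A)=-a-|H|^2$. Thus $H\ne0$ and $(2HA,A)<-a$. Since $2H=w^{-1}\Hess w$ at
this point, this contradicts \eqref{eq:herg}.

So the minimum of $n$ is positive. At a minimum point, \eqref{eq:boch} applied
to $w$ gives $n^2-n\ge0$. Hence $n=1$ everywhere, and by Lemma \ref{lm:rigid}
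we may take $w=\eta$.

Write $u=\eta^{1/2}e^f$ and $v=\eta^{1/2}e^{-f}$. Then $|\nabla f|^2=1/4-c$ is
a constant $s^2$. If $s=0$ we have (a). Otherwise write $\eta f_\xi=s\sin\phi$
and $\eta f_\eta=s\cos\phi$. Since $\lambda=\mu$, the field
$v\nabla u-u\nabla v$ has divergence zero, so
$(\eta f_\xi)_\xi+(\eta f_\eta)_\eta=0$. Together with
$f_{\xi\eta}=f_{\eta\xi}$ this gives
\[
\eta\phi_\xi=\sin^2\phi,\qquad\eta\phi_\eta=\sin\phi\cos\phi.
\]
If $\sin\phi$ vanishes somewhere, it vanishes identically and (a) holds.
Otherwise $\eta\cot\phi=\xi_0-\xi$ for a constant $\xi_0$. After a translation
$f=\pm sr+\text{const}$, which is (c).
\end{proof}

\begin{theorem}\label{th:two}
Let $p=2$. Then $S$ and $\Lambda$ are independent if and only if, after a
common transformation by $GL(2)$, the $W_i$ have densities proportional to
\[
(\det x)^{a_i}\,h_i(x)\,e^{-\ip\sigma x},\qquad i=1,2,
\]
where $\sigma\in\Omega$, $a_i\in\bbR$, and one of the following holds:
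\begin{enumerate}
\item[\rm(i)] $h_1=x_{11}^{b_1}$ and $h_2=x_{11}^{b_2}$, with
$b_1,b_2\in\bbR$;
\item[\rm(ii)] one of $h_1,h_2$ is $1$ and the other is $f(\zeta(x))$, where
$f$ is a positive eigenfunction of the Laplacian of $\bbH$;
\item[\rm(iii)] $h_1+ih_2=F(\zeta(x))$, where $F$ is a holomorphic map from
$\bbH$ into the open first quadrant;
\item[\rm(iv)] with $\varrho=x_{12}/\sqrt{x_{11}x_{22}}$ and some $b\in\bbR$,
\[
h_1=x_{11}^{-1/2}\left(\frac{1+\varrho}{1-\varrho}\right)^b,\qquad
h_2=x_{11}^{-1/2}\left(\frac{1-\varrho}{1+\varrho}\right)^b.
\]
\end{enumerate}
Each such pair $(h_1,h_2)$ gives integrable densities for large $a_1,a_2$.
\end{theorem}

\begin{proof}
{\it Necessity}: By homogeneity, the functions in Theorem \ref{th:general} are
$u_1=(\det x)^{a_1}u(\zeta(x))$ and $u_2=(\det x)^{a_2}v(\zeta(x))$, and $u,v$
satisfy \eqref{eq:sys}. If one of $u,v$ is constant we have (ii). Otherwise
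apply Proposition \ref{pr:H}, noting that $\eta=\sqrt{\det x}/x_{11}$ and
$\tanh r=\varrho$.

{\it Sufficiency}: In each case the corresponding $u,v$ satisfy
\eqref{eq:sys}. For (iv) this follows from $|\nabla r|=1$ and
$\Delta r=\tanh r=-(\nabla\log\eta,\nabla r)$. We show that \eqref{eq:sys}
implies \eqref{eq:mv} and \eqref{eq:joint}.

On the unit tangent bundle of $\bbH$, the geodesic vector field is
$X=\frac12(E+\bar E)$, where $E$ raises and $\bar E$ lowers the Fourier degree
in the fibre by one. We have $\bar EE=\Delta$ in degree $0$ and
$\bar EE-E\bar E=-2n$ in degree $n$ (see Guillemin and Kazhdan (1980)). Put
$u^{(n)}=E^nu$ and $\lambda_n=\lambda-n(n-1)$, and define $v^{(n)},\mu_n$ in
the same way. By induction $\bar Eu^{(n)}=\lambda_nu^{(n-1)}$ for $n\ge1$.
Hence the functions $p_n={\rm Re}\,(u^{(n)}\overline{v^{(n)}})$ on $\bbH$
satisfy
\[
\Delta p_n=p_{n+1}+(\lambda+\mu-2n^2)p_n+\lambda_n\mu_np_{n-1},\qquad n\ge1.
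\]
Here $p_0=uv$ is an eigenfunction and $p_1=c\,uv$. So every $p_n$ is a constant
multiple of $uv$.

Each $X^ju$ is a linear combination of the ${\rm Re}\,u^{(n)}$ with constant
real coefficients, and similarly for $v$. The fibre average of $(X^ju)(X^lv)$
is therefore a constant multiple of $uv$. By analyticity, the average of
$u(\exp_\zeta t_1e)\,v(\exp_\zeta t_2e)$ over unit vectors $e$ is
$u(\zeta)v(\zeta)$ times a function of $(t_1,t_2)$. Setting $t_2=0$ or $t_1=0$
gives \eqref{eq:mv}. Finally, the points $\zeta(gk\cdot D)$ and
$\zeta(gk\cdot(I-D))$ lie on one geodesic through $\zeta(g\cdot I)$. Its
direction is uniform under $dk$, and their signed distances from
$\zeta(g\cdot I)$ depend only on $D$. This gives \eqref{eq:joint}. The
statement on integrability follows from Section 2.2.
\end{proof}

\section{Examples}

We now apply Theorems \ref{th:general} and \ref{th:common} in three settings
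of arbitrarily large dimension.

\subsection{Scatter matrices}

Let $z$ be a random vector in $\bbR^p$. Suppose that its law gives no mass to
any hyperplane through the origin and is not concentrated on an algebraic
hypersurface. This holds, for example, if $z$ has a density. Let $W_1,W_2$ be
the matrices $\sum_jz_jz_j^t$ formed from two independent samples of sizes
$n_1,n_2\ge p$. Let $\epsilon$ be an independent uniform random sign.

\begin{co}\label{co:scatter}
$S$ and $\Lambda$ are independent if and only if $\epsilon z$ has a Lebesgue
density proportional to
\[
|b^tz|^\beta\exp(-z^t\sigma z)
\]
for some $\sigma\in\Omega$, $b\in\bbR^p\setminus\{0\}$ and $\beta>-1$.
\end{co}

\begin{proof}
The $W_i$ are almost surely nonsingular. A polynomial in $z_1,\dots,z_{n_1}$
that vanishes almost surely is zero, as one sees one vector at a time. Since
every matrix in $\Omega$ is a sum $\sum_{j\le n_1}z_jz_j^t$, Assumption
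\ref{as} holds.

Suppose that $S$ and $\Lambda$ are independent, and put
$\nu(dz)=e^{z^t\sigma z}P(\epsilon z\in dz)$. By Theorem \ref{th:common} and
\eqref{eq:lap}, after a linear change of coordinates
\[
\int e^{-z^t\kappa z}\,\nu(dz)=\text{const}\cdot\chi_s(\kappa^{-1}),
\qquad\kappa\in\sigma+\Omega.
\]
A symmetric measure is determined by this transform on an open set. Replacing
$\kappa$ by $T^t\kappa T$, we see that $\nu$ is relatively invariant under
$LT(p)$. This group is transitive on the half-space where the first coordinate
$z^{(1)}$ is positive. So $\nu$ has a smooth density $f$ there, with
$f(Tz)=\prod_jt_{jj}^{\gamma_j}f(z)$ for some $\gamma\in\bbR^p$. Let $T$ have
first column $z$ and agree with $I$ in the other columns. Applying it to the
first basis vector gives $f(z)=\text{const}\cdot(z^{(1)})^{\gamma_1}$. The
measure $\nu$ is symmetric and gives no mass to $\{z^{(1)}=0\}$. Integrability
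requires $\gamma_1>-1$.

Conversely, $|z^{(1)}|^\beta dz$ is relatively invariant under $LT(p)$. So is
the image in $\Omega$ of its $n_i$th power, which must then be a multiple of
some $\chi_s(x)d^*x$. Hence $W_1,W_2$ form a Riesz pair.
\end{proof}

In particular, among symmetric populations with a density that is continuous
and positive at the origin, independence of $S$ and $\Lambda$ for one pair of
sample sizes characterizes the centred normal distributions.

\subsection{One Wishart component}

\begin{co}
Let $W_2$ have a Wishart density proportional to $(\det x)^ae^{-\ip\sigma x}$.
Let $W_1$ be any random matrix in $\Omega$ independent of $W_2$. Then $S$ and
$\Lambda$ are independent if and only if $W_1$ has a density
$u(x)e^{-\ip\sigma x}$ with $u\in\calM$.
\end{co}

\begin{proof}
Assumption \ref{as} holds with $W_1$ and $W_2$ exchanged. Members of $\calM$
are homogeneous, so the matrix $\sigma$ in Theorem \ref{th:general} is that of
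$W_2$. When $u_2$ is a multiple of $(\det x)^a$, \eqref{eq:joint} follows from
\eqref{eq:mv}.
\end{proof}

By \eqref{eq:mix}, the admissible laws of $W_1$ are all mixtures, over frames,
of Riesz distributions with scale $\sigma$ and a fixed exponent.

\subsection{Decomposition under the symplectic group}

Holomorphic functions also give solutions in higher even dimensions. They come
from decomposing $\Omega=GL(p)/\calK$ under a subgroup, in the manner of Kamiya
and Takemura (2006).

Let $p=2m\ge4$. Let $J$ now denote the standard skew orthogonal matrix, and let
$Sp=\{h:hJh^t=J\}$. By Williamson (1936), every $x\in\Omega$ can be written as
$h\cdot\diag(D,D)$ with $h\in Sp$ and $D$ diagonal. The coset $\zeta(x)=hU(m)$
is determined by $x$, where $U(m)=Sp\cap\calK$. It is a point of the Siegel
space $Sp/U(m)$, and it depends equivariantly on $x$. Let $F$ be any
holomorphic function with positive real part on this space, and put
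\[
v(x)=\int_{|z|=1}\left\{(z^txz)(z^tJ^tx^{-1}Jz)\right\}^{-m/2}dz.
\]

\begin{co}
Let $W_1,W_2$ be independent, with densities proportional to
\[
(\det x)^{a_1}\,{\rm Re}\,F(\zeta(x))\,e^{-\ip\sigma x},\qquad
(\det x)^{a_2}\,v(x)\,e^{-\ip\sigma x},
\]
where $a_1,a_2$ are large enough for integrability. Then $S$ and $\Lambda$ are
independent.
\end{co}

\begin{proof}
Let $k\in\calK$ have first row $z^t$ and last row $(Jz)^t$, and write
$k\cdot x=TT^t$. The expression in braces is $t_{11}^2t_{pp}^{-2}$. So $v$ has
the form \eqref{eq:mix} and belongs to $\calM$. Replacing $x$ by $h\cdot x$,
$h\in Sp$, replaces $z$ by $h^tz$ in the integrand. The integrand is
homogeneous of degree $-p$ in $z$, and $\det h=1$. Hence $v$ is $Sp$-invariant.

Let $g\cdot I=h\cdot\diag(D,D)$. The circle group $\{he^{\tau J}h^{-1}\}$ in
$Sp$ fixes $g\cdot I$, so it lies in $g\calK g^{-1}$. In the bounded
realization of the Siegel space centred at $\zeta(g\cdot I)$, it acts by scalar
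rotations. Averaging first over this circle, we get
\[
\int_\calK F(\zeta(gk\cdot x))\,v(gk\cdot y)\,dk
=F(\zeta(g\cdot I))\int_\calK v(gk\cdot y)\,dk
\]
for all $x,y\in\Omega$. The same holds with $v$ replaced by $1$. Taking real
parts gives \eqref{eq:mv} and \eqref{eq:joint}, so Theorem \ref{th:general}
applies.
\end{proof}

The function $v$ is homogeneous of degree zero. By the Cauchy--Schwarz
inequality, $v(\diag(D,D))<v(I)$ unless $D$ is scalar. Thus for nonconstant $F$
neither matrix is Wishart, and these solutions form an infinite-dimensional
family in every even dimension $p\ge4$.

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep2pt}

\item Berndt, J.\ and Tamaru, H. (2003). Homogeneous codimension one foliations
on noncompact symmetric spaces. {\it J. Differential Geom.}, {\bf 63}, 1--40.

\item Bobecka, K.\ and Weso{\l}owski, J. (2002). The Lukacs--Olkin--Rubin
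theorem without invariance of the ``quotient''. {\it Studia Math.}, {\bf 152},
147--160.

\item Casalis, M.\ and Letac, G. (1996). The Lukacs--Olkin--Rubin
characterization of Wishart distributions on symmetric cones.
{\it Ann. Statist.}, {\bf 24}, 763--786.

\item Furstenberg, H. (1965). Translation-invariant cones of functions on
semi-simple Lie groups. {\it Bull. Amer. Math. Soc.}, {\bf 71}, 271--326.

\item Guillemin, V.\ and Kazhdan, D. (1980). Some inverse spectral results for
negatively curved 2-manifolds. {\it Topology}, {\bf 19}, 301--312.

\item Hassairi, A.\ and Lajmi, S. (2001). Riesz exponential families on
symmetric cones. {\it J. Theoret. Probab.}, {\bf 14}, 927--948.

\item Hassairi, A., Lajmi, S.\ and Zine, R. (2008). A characterization of the
Riesz probability distribution. {\it J. Theoret. Probab.}, {\bf 21}, 773--790.

\item Helgason, S. (1984). {\it Groups and Geometric Analysis}. Academic Press,
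Orlando.

\item Kamiya, H.\ and Takemura, A. (2006). Hierarchical orbital decompositions
and extended decomposable distributions. arXiv:math/0606576.

\item Karpelevich, F. I. (1965). The geometry of geodesics and the
eigenfunctions of the Beltrami--Laplace operator on symmetric spaces.
{\it Trudy Moskov. Mat. Obshch.}, {\bf 14}, 48--185.

\item Ko{\l}odziejek, B. (2016). The Lukacs--Olkin--Rubin theorem on symmetric
cones without invariance of the ``quotient''. {\it J. Theoret. Probab.},
{\bf 29}, 550--568.

\item Letac, G.\ and Massam, H. (1998). Quadratic and inverse regressions for
Wishart distributions. {\it Ann. Statist.}, {\bf 26}, 573--595.

\item Lukacs, E. (1955). A characterization of the gamma distribution.
{\it Ann. Math. Statist.}, {\bf 26}, 319--324.

\item Olkin, I.\ and Rubin, H. (1962). A characterization of the Wishart
distribution. {\it Ann. Math. Statist.}, {\bf 33}, 1272--1280.

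\item Williamson, J. (1936). On the algebraic problem concerning the normal
forms of linear dynamical systems. {\it Amer. J. Math.}, {\bf 58}, 141--163.

\end{list}
\end{document}
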